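# Learning Markov Networks: Bounded Degree Without Triangulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The *gain* of a Markov network is the amount by which its log likelihood exceeds that of the model in which all variables are independent. Karger and Srebro approximated the maximum gain within a constant factor for networks of bounded treewidth. Their method needs the gain to be a sum of clique weights, which fails when the graph is not triangulated.

We show that for any fixed degree bound $d$ and alphabet size $q$, the gain of every graph of degree at most $d$ is still within a constant factor of a sum of clique weights. Nothing is assumed about the data or the strength of the interactions. This yields a polynomial-time constant-factor approximation of the maximum gain over Markov networks of degree at most $d$. For binary data we prove more: the Chow–Liu tree always has a $d^{-O(1)}$ fraction of the gain of the best Ising model of degree at most $d$. In contrast, every forest inside the graph of a given Ising model may have only a $2^{-\Omega(d)}$ fraction of that model's gain.

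## 1 Introduction

This paper asks how much likelihood is lost by insisting that a Markov network be triangulated. For networks of bounded degree over a bounded alphabet, we show that at most a constant factor of the gain is lost, on every data set. Such networks can therefore be learned approximately without evaluating a partition function.

**1.1 The Problem.** Given a sample, one would like to find the sparse Markov network that makes it most likely. Chow and Liu [CL68] solved this problem for trees. Karger and Srebro [KS01] reduced the case of treewidth $k$ to finding a heavy hypertree, and approximated the gain within a factor depending only on $k$.

Many sparse networks, such as lattices and expanders, have large treewidth, and for them no such reduction is available. Their maximum likelihood has no closed form. It is determined by a global problem: find the largest entropy of a distribution that agrees with the data on every clique. Clique marginals that are very nearly independent can force almost all the variables to be functions of a few (Proposition 4.1). It is thus not clear that local statistics say anything about the gain.

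**1.2 Our Results.** The *total correlation* $\tau(h)$ of a set $h$ of variables is the sum of their entropies minus their joint entropy. Our main result, Theorem 4.1, concerns a graph $G$ of maximum degree $d$ and any distribution on variables with at most $q$ values each. The maximum gain $g$ of a Markov network over $G$ satisfies

$$2^{-d}\sum_{h\in Clique(G)}\tau(h)\;\le\; g\;\le\; K(d,q)\sum_{h\in Clique(G)}\tau(h).$$

The left inequality is Shearer's. The right one is new, and its constant does not depend on the number of variables. The distribution may have hard constraints, arbitrarily rare values and long-range dependence. We build three further results on this inequality and its proof.

- For fixed $d$ and $q$, a polynomial-time algorithm finds a network of degree at most $d$ whose gain is a constant fraction of the best such gain (Corollary 4.1). Unless $P=NP$, the ratio must grow with $d$.
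- On binary data, the gain of any Ising model of degree at most $d$, for $d\ge2$, is at most $d^{c}$ times that of the Chow–Liu tree, where $c$ is an absolute constant (Theorem 5.1). The ratio can be $\Omega(d)$. The tree must be allowed to use pairs that are not edges of the Ising model, since otherwise the ratio can be exponential.
- Over a fixed alphabet, the algorithm of Karger and Srebro, run with a suitable constant width, is competitive with a class that contains both bounded treewidth and bounded degree (Theorem 6.1). The class consists of graphs glued along small separators from pieces that have bounded degree once a few vertices are deleted.

The constants are large, and we have not tried to optimize them.

The proof examines one vertex of the maximum likelihood model at a time. The vertex is a logistic function of its neighbors. We show that it cannot depend on them much more than the clique marginals reveal, unless the neighbors are far more dependent among themselves. When we sum over all vertices, the terms arising from this second possibility are absorbed.

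**1.3 Related Work.** The closest earlier work is [KS01] and its companion [Sre03], from which we take the objective and the notion of a windmill. Liang and Srebro [LS05] studied how much of a hypertree windmills can capture. In these papers the competing network has bounded treewidth. Directed models under sparsity constraints are studied in [GK22, HSS26].

Bounded-degree networks can be learned efficiently when the data are *generated* by one with bounded interactions [Bre15, KM17]. Abbeel, Koller and Ng [AKN06] also allow a misspecified model. Their bound is additive, and needs conditional probabilities bounded away from zero. Recovering the parameters of a bounded-degree network from its marginals is hard unless $NP=RP$ [BGS14, Mon15]. We know of no earlier multiplicative guarantee for the gain of bounded-degree networks on arbitrary data.

For pairwise models, the sum of $\tau$ over the edges is the Bethe approximation to the gain (see [WJ08]). Theorem 4.1 shows that for fixed $d$ and $q$ it is within a constant factor on the whole marginal polytope.

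## 2 Likelihood Gain and Entropy

Let $P$ be a distribution of variables $X_v$, $v\in V$, each taking at most $q\ge2$ values. In the learning problem $P$ is the empirical distribution. We discard values of probability zero and write $\pi=\prod_vP_v$. Logarithms are natural. For a distribution $Q$ and a set $S$, let

$$\tau_Q(S)=\mathrm{KL}\Big(Q_S\,\Big\|\,\prod_{v\in S}Q_v\Big),\qquad \tau=\tau_P .$$

This quantity increases with $S$. For a pair it is the mutual information.

Our hypergraphs always contain all singletons. Two vertices are *neighbors* if they share a hyperedge. The *degree* of a hypergraph is the largest size of a neighborhood $N(v)$.

DEFINITION 2.1. *A* model over *a hypergraph $H$ is a distribution $M(x)\propto\exp\sum_{h\in H}\theta_h(x_h)$. The* gain *of $H$ is*
$$g(H)=\sup_M\ \mathbf E_P\big[\ln (M(X)/\pi(X))\big].$$

Markov networks over a graph are the models over its cliques. Factors with zero entries are covered by the supremum. *Pairwise* models use only vertices and edges, and *Ising* models are the pairwise models with $q=2$. For a triangulated graph, $g$ is the weight maximized in [KS01].

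We use the standard duality between likelihood and entropy (see [WJ08]):

$$g(H)=\min\{\tau_Q(V)\ :\ Q_h=P_h\text{ for all }h\in H\}.\tag{2.1}$$

If $P$ is strictly positive, the minimizer is the unique model over $H$ with these marginals. We call it the *fitted model*. It depends continuously on $P$.

In proving upper bounds on $g$ we may assume that $P$ is strictly positive. Indeed, replace $P$ by $(1-t)\pi+tP$ and let $t\uparrow1$. Each $\tau(S)$ is continuous in $t$, while $g$ is a supremum of affine functions of $t$ and so is lower semicontinuous.

Let $I_v$ be the mutual information under $Q$ between $X_v$ and all the other variables. The chain rule gives

$$\tau_Q(S)\le\sum_{v\in S}I_v .\tag{2.2}$$

If $Q$ is a model over $H$, then $I_v=I(X_v;X_{N(v)})$.

Finally, for $a,b>0$ put

$$\varphi(a,b)=a\ln\frac ab-a+b,\qquad \psi(a,b)=\frac{(a-b)^2}{a+b}.$$

Summing $\varphi$ over the cells of two distributions gives their KL divergence. Both functions are non-negative, convex and homogeneous, so merging cells cannot increase their sums. We will use the elementary bounds

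$$\psi\le2\varphi,\qquad |a-b|\le\psi+\sqrt{2b\psi},\qquad \psi\ge \tfrac b9\min\big(1,|\ln \tfrac ab|\big)^2 .\tag{2.3}$$

The last follows from $\psi=(a+b)\tanh^2(\frac12\ln\frac ab)$. In particular,

$$\varphi(a,b)\le\sigma\quad\Longrightarrow\quad |a-b|\le2\sigma+2\sqrt{b\sigma}\ \text{ and }\ a\le2b+3\sigma.\tag{2.4}$$

## 3 A Vertex and Its Neighbors

**3.1 Preliminaries.** Let $R$ be a strictly positive distribution of $X$ and $Y=(Y_1,\dots,Y_m)$, where $m\le d$, $d\ge1$, and each variable has at most $q$ values. Write $p$ for the law of $X$ and $\mu$ for the law of $Y$. In this section $\pi$ is the product of the laws $\pi_i$ of the $Y_i$. We call a most likely value of each variable $0$.

Let $\mathcal S$ be a nonempty family of subsets of $\{1,\dots,m\}$, closed under taking subsets. Let $U$ be the linear span of the functions of $y_S$, $S\in\mathcal S$.

DEFINITION 3.1. *The distribution $R$ is* logistic over $\mathcal S$ *if for all $x,x'$ the function*
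$$\ell_{xx'}(y)=\ln\frac{R(x,y)\,p_{x'}}{R(x',y)\,p_x}$$
*belongs to $U$.*

In a model over $H$, the law of $(X_v,X_{N(v)})$ is logistic over the subsets of the sets $h-v$ with $v\in h\in H$. For the rest of this section $R$ is logistic. We compare four quantities:

$$I=\sum_{x,y}\varphi\big(R(x,y),p_x\mu(y)\big),\qquad \chi=\sum_{x,y}\psi\big(R(x,y),p_x\mu(y)\big),$$
$$D=\sum_{x,y}\varphi\big(R(x,y),p_x\pi(y)\big),\qquad \sigma=\max_{S\in\mathcal S}\tau_R(X,Y_S).$$

Here $I=I(X;Y)$, and $\chi$ is a version of $I$ without the logarithm. The quantity $D$ is the total correlation of all $m+1$ variables, so $\sigma\le D$. With $\rho(x,y)=R(x,y)/(p_x\pi(y))$ we have

$$\ell_{xx'}(y)=\ln\rho(x,y)-\ln\rho(x',y).\tag{3.1}$$

**3.2 Truncating the Log Odds.** The log odds may be arbitrarily large. We first show that they can be truncated without leaving $U$.

LEMMA 3.1. *For every subspace $U\subseteq\mathbb R^N$ there is a constant $\kappa$ such that for each $\ell\in U$, some $f\in U$ has the same signs as $\ell$ and satisfies, coordinatewise,*
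$$\min(1,|\ell|)\le|f|\le\kappa\min(1,|\ell|).$$

*Proof.* An elementary vector is a nonzero vector of $U$ with minimal support. Scale each one so that its smallest nonzero entry has absolute value 1. There are then finitely many, so their entries are bounded by some $M$. Every $\ell\in U$ is a positive combination $\sum_j\lambda_je_j$ of at most $N$ elementary vectors whose nonzero entries agree in sign with $\ell$ [Roc69].

Take $f=\sum_j\min(1,\lambda_j)e_j$. There is no cancellation, so $|f|\le\min(|\ell|,NM)$. At a given coordinate, either some contributing $\lambda_j$ exceeds 1, in which case $|f|\ge1$, or else $f=\ell$. ∎

Only finitely many spaces $U$ occur for given $d$ and $q$, so we may take $\kappa=\kappa(d,q)$.

LEMMA 3.2. *$\chi\le K_1\sqrt{\sigma D}$, where $K_1$ depends only on $d$ and $q$.*

*Proof.* In this proof, implied constants depend on $d$ and $q$. Put
$$z_{xx'}(y)=R(x,y)p_{x'}-R(x',y)p_x,\qquad w_{xx'}(y)=R(x,y)p_{x'}+R(x',y)p_x .$$
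Summing these over $x'$ gives $R(x,y)\mp p_x\mu(y)$. Moreover $z_{xx'}/w_{xx'}=\tanh(\ell_{xx'}/2)$. By Cauchy–Schwarz,

$$\chi\le\sum_{x,x',y}\frac{z_{xx'}(y)^2}{w_{xx'}(y)}\le\sum_{x,x',y}|z_{xx'}(y)|\min(1,|\ell_{xx'}(y)|).\tag{3.2}$$

Fix $x,x'$, drop the subscripts, and let $f$ be the truncation of $\ell$ from Lemma 3.1. Since $z$, $\ell$ and $f$ have the same signs, it suffices to bound $\sum_yz(y)f(y)$.

For a configuration $a$, let $E_a$ be the set of $y$ that agree with $a$ on its nonzero coordinates. Write $b\preceq a$ if $b$ is obtained from $a$ by resetting some coordinates to 0. Möbius inversion gives
$$f=\sum_a\hat f(a)\mathbf 1_{E_a},\qquad \hat f(a)=\sum_{b\preceq a}\pm f(b).$$
Because $f\in U$, only those $a$ whose support lies in $\mathcal S$ appear. Hence $\sum_y zf$ is a sum of boundedly many terms $\pm f(b)z(E_a)$, for such $a$ and $b\preceq a$.

For such $a$, (2.4) compares $R(x,E_a)$ with $p_x\pi(E_a)$, and likewise for $x'$. Also $\pi(E_a)\le\pi(E_b)\le q^d\pi(b)$. Therefore
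$$|z(E_a)|=O\Big(\sigma+\sqrt{\sigma\,p_xp_{x'}\pi(b)}\Big).$$
By (3.1), one of the cells $(x,b)$ and $(x',b)$ has $|\ln\rho|\ge|\ell(b)|/2$. By (2.3), its contribution to $D$ shows that
$$p_xp_{x'}\pi(b)\min(1,|\ell(b)|)^2=O(D).$$
Since $|f(b)|\le\kappa\min(1,|\ell(b)|)$, each term is $O(\sigma+\sqrt{\sigma D})=O(\sqrt{\sigma D})$. ∎

**3.3 Restoring the Logarithm.** When $X$ has rare values, $I$ can exceed $\chi$ by an unbounded factor. The next lemma pays for the excess.

LEMMA 3.3. *For $0<\epsilon\le1/2$ we have $I\le K_2(\chi+\sigma)+\epsilon D$, where $K_2$ depends only on $d$, $q$ and $\epsilon$. If $q=2$ and all sets in $\mathcal S$ have size at most 1, then $K_2\le(d/\epsilon)^{O(1)}$.*

*Proof.* Let $s=|\mathcal S|$ and let $r$ be the largest size of a set in $\mathcal S$. Put $J=2$ if $r\le1$, and $J=d+1$ otherwise. Set
$$\Gamma=4s(d+2)^J,\qquad L_0=\max\big\{10s^2d\ln q,\ \ 2\Gamma\ln(14\Gamma q^{2d+2}/\epsilon)\big\}.$$

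If $\ln(a/b)\le L_0$ then $\varphi(a,b)\le4L_0\psi(a,b)$. To see this, use $\varphi\le(a-b)^2/b$ when $a\le3b$, and use $\varphi\le aL_0$ and $\psi\ge a/3$ otherwise. Cells with log ratio at most $L_0$ thus contribute at most $4L_0\chi$ to $I$.

Now fix a cell $(x,y)$ with
$$\delta=R(x,y),\qquad L=\ln\frac{\delta}{p_x\mu(y)}>L_0 .$$
It contributes at most $\delta L$. Since $\delta\le\mu(y)$, we have $p_x\le e^{-L}$. Since $p_0\ge1/q$, the function $\ell=\ell_{x0}$ satisfies

$$\ell(y)\ge L-\ln q.\tag{3.3}$$

*Choosing a scale.* Given $t>0$, call a coordinate $i$ *rare* if $\pi_i(y_i)<e^{-t}$. Let $\Delta$ be the family of sets in $\mathcal S$ that consist of rare coordinates. Call $t$ *good* if every non-maximal $T\in\Delta$ can be extended within $\Delta$ by a new coordinate $i$ with $\pi_i(y_i)<e^{-(d+2)t}$.

One of the numbers $t_j=L/(4s(d+2)^j)$, $1\le j\le J$, is good. When $J=d+1$, one of the disjoint intervals $(t_j,(d+2)t_j]$ contains none of the numbers $\ln(1/\pi_i(y_i))$, and that $t_j$ is good. When $r\le1$, only the empty set can be non-maximal. In that case, if $t_2$ is not good, then $\Delta=\{\emptyset\}$ at scale $t_1$, so $t_1$ is good. Fix a good $t$. Then
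$$2\le L/\Gamma\le t\le L/(4s(d+2)).$$

For a set $T$ of rare coordinates, let $E_T=\{y':y'_T=y_T\}$. Let $y^T$ be $y$ with the rare coordinates outside $T$ reset to 0. Then $\pi(y^T)\ge q^{-d}e^{-dt}\pi(E_T)$.

*Two alternatives.* We claim that at least one of the following holds:

(a) $R(x,E_T)>e^tp_x\pi(E_T)$ for some $T\in\Delta$;

(b) $D\ge\frac17q^{-d-1}e^t\delta$.

Suppose both fail. Then $\delta\le R(x,E_T)\le e^tp_x\pi(E_T)$ for every $T\in\Delta$. It follows that
$$\rho(x,y^T)\le q^de^{(d+1)t},\qquad p_0\pi(y^T)\ge q^{-1}e^Lp_x\pi(y^T)\ge q^{-d-1}e^t\delta .$$
If $T$ is not maximal, its extension $T+i$ also gives
$$p_x\pi(y^T)\ge q^{-d}e^{2t}p_x\pi(E_{T+i})\ge q^{-d}e^t\delta .$$
A cell of product mass $b$ with $\rho\notin[\frac12,2]$ contributes at least $b/7$ to $D$. As (b) fails, $\rho(0,y^T)\in[\frac12,2]$ for all $T\in\Delta$, and $\rho(x,y^T)\in[\frac12,2]$ for non-maximal $T$. By (3.1),
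$$\ell(y^T)\le(d+1)t+\ln(2q^d)\ \text{ for maximal }T,\qquad|\ell(y^T)|\le\ln4\ \text{ for the other }T\in\Delta.$$

Since $\ell\in U$, the Möbius coefficients of the set function $T\mapsto\ell(y^T)$ vanish outside $\Delta$. Thus
$$\ell(y)=\sum_{T\in\Delta}c_T\,\ell(y^T),\qquad c_T=\sum_{T\subseteq T'\in\Delta}(-1)^{|T'\setminus T|}.$$
Here $|c_T|\le s$. For maximal $T$ we have $c_T=1$, so the one-sided bound is enough. We obtain $\ell(y)\le L/4+s^2(d+3)\ln q$. This contradicts (3.3) and $L>L_0$, proving the claim.

*Summing over cells.* Assign each cell of type (a) to a witnessing event $\{x\}\times E_T$, which contains it. Let $\lambda=\ln(R(x,E_T)/(p_x\pi(E_T)))$ for such an event. Then $\lambda\ge2$, and every cell assigned to the event has $L\le\Gamma\lambda$. These cells contribute at most
$$\Gamma\lambda R(x,E_T)\le2\Gamma\,\varphi\big(R(x,E_T),p_x\pi(E_T)\big)\le2\Gamma\sigma .$$
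There are at most $sq^{r+1}$ events.

A cell of type (b) contributes at most $7q^{d+1}Le^{-L/\Gamma}D\le14\Gamma q^{d+1}e^{-L_0/(2\Gamma)}D$, and there are at most $q^{d+1}$ cells. Altogether,
$$I\le4L_0\chi+2\Gamma sq^{r+1}\sigma+\epsilon D.$$
If $q=2$ and $r\le1$, then $s\le d+1$, and both $\Gamma$ and $L_0$ are polynomial in $d/\epsilon$. ∎

## 4 Networks of Bounded Degree

In a hypergraph of degree $d$, each vertex lies in at most $2^d$ hyperedges. Shearer's inequality [CGFS86], in its relative entropy form [MT10], gives $\sum_h\tau_Q(h)\le2^d\tau_Q(V)$ for every $Q$. So $g(H)\ge2^{-d}\sum_h\tau(h)$ by (2.1). We can now prove the converse.

THEOREM 4.1. (REVERSE SHEARER INEQUALITY) *For all $d$ and $q$ there is a constant $K=K(d,q)$ such that for every hypergraph $H$ of degree at most $d$, and every distribution $P$ on variables with at most $q$ values,*
$$g(H)\le K\sum_{h\in H}\tau(h).$$

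*Proof.* Assume that $P$ is strictly positive and let $Q$ be the fitted model. Let $\sigma_v$ and $D_v$ be the quantities of Section 3 for the law of $(X_v,X_{N(v)})$ under $Q$. Take $\epsilon=1/(4(d+1))$. Lemmas 3.2 and 3.3 and the AM–GM inequality give
$$I_v\le K_2\big(K_1\sqrt{\sigma_vD_v}+\sigma_v\big)+\epsilon D_v\le K_3\sigma_v+2\epsilon D_v,$$
where $K_3$ depends only on $d$ and $q$. By (2.2), $\sum_vD_v\le(d+1)\sum_vI_v$. Summing over $v$ therefore yields $\sum_vI_v\le2K_3\sum_v\sigma_v$.

Since $Q_h=P_h$, we have $\sigma_v\le\sum_{h\ni v}\tau(h)$. Hence
$$g(H)=\tau_Q(V)\le\sum_vI_v\le2K_3(d+1)\sum_h\tau(h).\qquad∎$$

COROLLARY 4.1. *Fix $d$ and $q$. Given any sample over $q$ values, one can find in polynomial time a Markov network of degree at most $d$ whose gain is at least a $1/((d+1)2^dK)$ fraction of the maximum over all Markov networks of degree at most $d$.*

*Proof.* Repeatedly choose, among the uncovered vertices, a nonempty set of size at most $d+1$ with maximum $\tau$. Output the product of the empirical marginals on the chosen sets. Its graph is a disjoint union of cliques, and its gain is the sum of their $\tau$-values.

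Let $G$ be any graph of degree at most $d$. Charge each clique $h$ of $G$ to the first chosen set that meets it. That set has value at least $\tau(h)$, and it is charged at most $(d+1)2^d$ times. Now apply Theorem 4.1. ∎

If the graph is specified in advance, the same procedure restricted to its cliques gives the same ratio for fitting its parameters.

**4.1 Hardness Results.** The dependence on $d$ and $q$ cannot be removed. The first construction uses a distribution on carries in binary addition, of a kind familiar from threshold circuits (cf. [GHR92]).

PROPOSITION 4.1. *For large $d$ there are a binary distribution and a graph of degree at most $d$ whose Ising gain is at least $2^{\Omega(d)}\sum_e\tau(e)>0$. In particular, every forest inside this graph has at most a $2^{-\Omega(d)}$ fraction of that gain. Moreover, $K(2,q)=\Omega(\log q)$.*

*Proof.* Let $m=\lfloor d/4\rfloor$. Take independent uniform signs $X,\xi_0,\dots,\xi_{m-1}$, and an independent index $J$ with $\Pr[J=i]=2^{m-1-i}/(2^m-1)$ for $0\le i<m$. Let $(Y_i,Y_i')$ be $(-X,X)$ for $i<J$, be $(X,-X)$ for $i=J$, and be $(\xi_i,\xi_i)$ for $i>J$. Then
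$$X=\sum_i2^{i-1}(Y_i-Y_i'),\qquad \mathbf E[XY_i]=-\mathbf E[XY_i']=\frac1{2^m-1}.$$
Realize these variables on a finite uniform space $\Omega$. Each of the $2m$ uniform signs $Y_i,Y_i'$ equals $X\circ\gamma$ for some permutation $\gamma$ of $\Omega$.

Create a vertex $(j,\alpha)$, carrying the variable $X\circ\alpha$, for each layer $0\le j\le N$ and each permutation $\alpha$ of $\Omega$. Join $(j+1,\alpha)$ to $(j,\gamma\alpha)$ for the $2m$ permutations $\gamma$. Attach to each vertex of layer 0 a path of copies of its variable, and join every two such paths by an edge, using distinct endpoints. The degree is at most $d$.

Let $Q$ have the same edge marginals as this distribution. Then it has the correct second moments on layer 0. Suppose it has them on layer $j$. Each variable of layer $j+1$ then has mean squared distance zero from the prescribed linear form in its neighbors in layer $j$. So layer $j+1$ is a function of layer $j$, and it too has the correct second moments.

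By (2.1), the gain is at least $N|\Omega|!\ln2$. The mutual information of two uniform signs is at most their squared correlation, so
$$\sum_e\tau(e)\le N|\Omega|!\,\frac{2m}{(2^m-1)^2}+O_d(1).$$
Taking $N$ large proves the first claim.

For the last claim, take the pairwise model on a triangle, with $P$ uniform on the solutions of $x_1+x_2+x_3=0$ in $\{-m,\dots,m\}^3$. Each $\tau(e)$ is $O(1)$. The models proportional to $\pi(x)e^{-\lambda(x_1+x_2+x_3)^2}$, with $\lambda\to\infty$, show that $g\ge\ln m-O(1)$. ∎

PROPOSITION 4.2. *For large fixed $d$ and binary data, it is NP-hard to find a graph of degree at most $d$ whose Markov network gain is within a factor $c_0d/\ln d$ of the maximum, where $c_0>0$ is an absolute constant.*

*Proof.* Let $k=d+1$. Packing $k$-sets is NP-hard to approximate within $\Omega(k/\ln k)$ [HSS06]. We encode a family $\mathcal F$ of $k$-sets by parities, as in [Sre03]. Take a $2k$-wise independent multiset of uniform sign vectors, of polynomial size [ABI86]. For each $h\in\mathcal F$, add to the sample those vectors with $\prod_{v\in h}x_v=1$.

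Every marginal on at most $k$ variables is now uniform, except on the members of $\mathcal F$, which all have the same total correlation $\tau_0>0$. In a graph of degree at most $d$, the cliques of size $k$ are connected components. By (2.1), the gain of such a graph is $\tau_0$ times the number of members of $\mathcal F$ that are cliques. These members form a packing, and every packing arises in this way. ∎

## 5 Trees and Ising Models

The construction of Proposition 4.1 hides its dependence from the edges of the graph, but not from other pairs. We show that this is unavoidable.

THEOREM 5.1. *There is an absolute constant $c$ such that for every $d\ge2$ and every binary distribution, the gain of any Ising model of degree at most $d$ is at most $d^c$ times the gain of the Chow–Liu tree.*

The ratio can be $\Omega(d)$. Take an even $n\in\{d,d+1\}$ and the uniform distribution on sign vectors of length $n$ with sum zero. Every tree has gain at most $1/(n-1)$, while penalizing $(\sum_vx_v)^2$ gives an Ising gain of at least $\ln2$.

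In this section implied constants are absolute. Variables take values in $\{0,1\}$, with 0 a most likely value.

**5.1 A Vertex with Nearly Uncorrelated Neighbors.** We need a replacement for Lemma 3.2. Use the setting of Section 3, with $\mathcal S$ consisting of all sets of size at most 1. Put $p=\Pr[X=1]$ and $r_i=\Pr[Y_i=1]$, and let $y_0=1$ and $r_0=1$. Write
$$\ell(y)=\ell_{10}(y)=\sum_{i=0}^m\theta_iy_i,\qquad \omega=\max_ir_i\min(1,\theta_i^2).$$
Fix $W=3600d^6$ and $\eta=1/(16dW^2)$.

LEMMA 5.1. *Suppose that $\omega\le\eta$. Then:*

(i) $\chi=O(d^7p\omega+d\sigma)$.

(ii) *If $|\mathrm{Cov}(Y_i,Y_j)|\le\eta(\sqrt{r_ir_j}+\omega)$ for all $1\le i<j\le m$, then $p\omega=O(d^{10}\sigma)$.*

*Proof.* Both parts are trivial if $\omega=0$, so assume $\omega>0$. Put
$$z(y)=z_{10}(y)=R(1,y)-p\mu(y)=p\mu(y)\,\frac{e^{\ell}-1}{1+pe^{\ell}/(1-p)} .$$
Since $p\le1/2$,

$$|z|\ge p\mu\tanh(|\ell|/2)\ge\tfrac13p\mu\min(1,|\ell|).\tag{5.1}$$

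Also $|z|\le2p\mu|\ell|$ when $|\ell|\le1$. For $i\ge1$, (2.4) gives

$$\sum_{y:\,y_i=1}|z(y)|\le3(pr_i+\sigma).\tag{5.2}$$

Call an index *heavy* if $r_i>W\omega$, *light* if $r_i\le\omega/W$, and *middle* otherwise. It is *active* at $y$ if $y_i=1$. Index 0 is heavy. A heavy index has $\theta_i^2\le\omega/r_i<1/W$. So the heavy part $\ell_H$ of $\ell$ satisfies $|\ell_H|\le1$ and $\mathbf E_\mu\ell_H^2\le(d+1)^2\omega$.

(i) By (3.2), $\chi\le2\sum|z|\min(1,|\ell|)$. Configurations with an active non-heavy index contribute $O(d(pW\omega+\sigma))$, by (5.2). On the others $\ell=\ell_H$, and they contribute $O(p\,\mathbf E_\mu\ell_H^2)$.

(ii) If $i$ is middle and $j\ne i$ is not heavy, then
$$\Pr[Y_i=Y_j=1]\le r_iW\omega+2\eta W\omega\le r_i(W\omega+2\eta W^2)\le r_i/(4d).$$
So with probability at least $3r_i/4$, index $i$ is the only active non-heavy index. Suppose $\theta_i>3$. Then $\ell\ge2$ on this event, and by (5.1),
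$$\Pr[X=Y_i=1]\ge\tfrac34(1+\tanh1)\,pr_i>1.3\,pr_i .$$
This gives $\sigma=\Omega(p\omega/W)$, as required. We may therefore assume that $\theta_i\le3$ for all middle indices.

Put $\theta_i'=0$ for light indices and $\theta_i'=\max(\theta_i,-4d)$ for the others. Let $f=\sum_i\theta'_iy_i$, so that $|f|\le5d^2$. If no light index is active, then either $f=\ell$ or $\ell\le f\le-4d+3d+1\le-1$. In both cases (5.1) gives

$$zf\ge p\mu f^2/(15d^2).\tag{5.3}$$

For distinct non-light $i,j\ge1$, the covariance is at most $2\eta W\sqrt{r_ir_j}\le\sqrt{r_ir_j}/(4d)$ in absolute value. Since $\mathrm{Var}\,Y_i\ge r_i/2$,
$$\mathrm{Var}f\ge\frac14\sum_{i\ge1}r_i\theta_i'^2,\qquad \theta_0^2\le2(\mathbf Ef)^2+d\sum_{i\ge1}r_i\theta_i'^2\le4d\,\mathbf Ef^2 .$$
The index attaining $\omega$ is not light, so $\mathbf Ef^2\ge\omega/(4d)$.

Some light index is active with probability at most $d\omega/W$. This event accounts for at most $\omega/(8d)$ of $\mathbf Ef^2$. Using (5.2) on this event and (5.3) off it,
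$$\sum_yzf\ge\frac{p\omega}{120d^3}-15d^3\Big(\frac{p\omega}W+\sigma\Big)=\frac{p\omega}{240d^3}-15d^3\sigma .$$
On the other hand, $\sum_yz=0$ and $|\theta_i'|\le4d\min(1,|\theta_i|)$. So (2.4) gives
$$\sum_yzf=\sum_{i\ge1}\theta_i'\,\mathrm{Cov}(X,Y_i)\le8d^2\big(\sigma+\sqrt{\sigma p\omega}\big).$$
The two bounds imply $p\omega=O(d^{10}\sigma)$. ∎

**5.2 A Continuity Argument.** Lemma 5.1 requires the neighbors of a vertex to be nearly uncorrelated in the fitted model. What we control is their correlation in the data. To pass from one to the other, we introduce the dependence gradually.

*Proof of Theorem 5.1.* Let $G$ have degree at most $d$. Discard constant variables, and assume that $P$ is strictly positive and $|V|\ge2$. Put
$$p_v=\Pr[X_v=1],\qquad a_v=\max_{u\ne v}\tau(\{u,v\}),\qquad A_v=\sum_{u\in N_G(v)}a_u .$$
Let each vertex select its heaviest pair, with ties broken in a fixed order. The selected pairs form a forest, so the Chow–Liu tree has gain at least $\frac12\sum_va_v$.

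Set $\omega_0=c_1d^{-33}$ and $\beta=c_2d^{-13}\omega_0$, for sufficiently small absolute constants $c_1,c_2>0$. Call $v$ *weak* if $A_v\le\beta p_v$, and let $B$ be the set of remaining vertices. Form $G'$ from $G$ by joining every two vertices of $B$ that have a common neighbor. Then $G'$ has degree at most $d^2$, and weak vertices acquire no new neighbors.

For $0\le t\le1$, let $Q^t$ be the Ising model over $G'$ fitted to
$$(1-t)\,P_B\times\pi_{V\setminus B}+tP .$$
This distribution has the same one-variable marginals as $P$. By convexity, its pairwise mutual informations are no larger. Write $\omega_v,\chi_v,\sigma_v$ for the local quantities of $Q^t$. For weak $v$ we have $\sigma_v\le A_v$. Moreover $\omega_v$ is continuous in $t$, and vanishes at $t=0$, when $X_v$ is independent of everything else.

We claim that if, at some $t$, all weak vertices have $\omega_v\le\omega_0$, then all of them have

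$$p_v\omega_v=O(d^{13}A_v),\quad\text{and hence}\quad\omega_v\le\omega_0/2.\tag{5.4}$$

First let $u$ be weak. Lemma 5.1(i) gives $\chi_u\le\xi p_u$, with $\xi=O(d^7\omega_0)$. By the Markov property, $\chi_u$ is unchanged if we take $Y$ to consist of all the other variables. Merging cells and using (2.3), for any $u'\neq u$ we get
$$|\mathrm{Cov}(X_u,X_{u'})|\le\xi p_u+\sqrt{2\xi p_up_{u'}} .$$
This absolute covariance is also at most $p_{u'}$, and $\min(\xi p_u,p_{u'})\le\sqrt{\xi p_up_{u'}}$. As $\eta=\Theta(d^{-13})$, a small enough $c_1$ gives
$$|\mathrm{Cov}(X_u,X_{u'})|\le3\sqrt{\xi p_up_{u'}}\le\eta\sqrt{p_up_{u'}} .$$

Next let $v$ be weak, with two neighbors $u,u'\in B$. They are adjacent in $G'$, so their marginal is that of $P$. By (2.4),
$$|\mathrm{Cov}(X_u,X_{u'})|\le2A_v+2\sqrt{A_vp_up_{u'}}\le2A_v+\eta\sqrt{p_up_{u'}} .$$
Thus either $\omega_v<2A_v/\eta$, or Lemma 5.1(ii) applies at $v$. Both cases give (5.4), for a small enough $c_2$. This proves the claim.

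The largest $\omega_v$ over weak vertices starts at zero, is continuous, and never lies in $(\omega_0/2,\omega_0]$. So (5.4) holds at $t=1$, and Lemma 5.1(i) gives $\chi_v=O(d^{20}A_v)$ for weak $v$. For $v\in B$, the bound $\psi(a,b)\le|a-b|$ gives $\chi_v\le4p_v\le4A_v/\beta$. Hence $\chi_v\le d^{O(1)}A_v$ for every vertex.

Apply Lemma 3.3 to $Q^1$ at every vertex, with degree bound $d^2$ and $\epsilon=1/(2(d^2+1))$. Since $\sigma_v\le a_v$, summing and using (2.2) gives
$$\sum_vI_v\le d^{O(1)}\sum_v(A_v+a_v)+\frac12\sum_vI_v .$$
Finally, $\sum_vA_v\le d\sum_va_v$. By (2.1), the Ising gain of $G$ is at most $\tau_{Q^1}(V)\le\sum_vI_v\le d^{O(1)}\sum_va_v$. ∎

## 6 Windmills

Theorem 4.1 makes no assumption on the distribution, so it can be applied after conditioning on other variables. This lets us admit some vertices of large degree.

In a tree decomposition, an *adhesion set* is the intersection of two adjacent bags. The *torso* of a bag is the graph it induces, with its adhesion sets made into cliques.

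DEFINITION 6.1. *A graph is* $(k,d)$-decomposable *if it has a tree decomposition with adhesion sets of size at most $k$, in which every torso has degree at most $d$ after deleting at most $k$* apex *vertices.*

Graphs of treewidth less than $k$ and graphs of degree at most $d$ are both $(k,d)$-decomposable.

A *$w$-windmill-farm* [KS01] is the hypergraph of root-to-leaf paths in a rooted forest of depth at most $w$. It is a hyperforest of width at most $w$. Its gain is the sum, over all vertices, of the mutual information between the vertex and its ancestors. The next theorem is an analogue of the Windmill Cover Theorem of [KS01] for graphs that need not be triangulated.

THEOREM 6.1. *Fix $k$, $d$ and $q$, and let $w=2k+d$. For every distribution on variables with at most $q$ values and every $(k,d)$-decomposable graph $G$, some $w$-windmill-farm $F$ satisfies*
$$g(Clique(G))\le2^{w(w+1)}(1+2^dK)\,g(F).$$

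*Proof.* Root the decomposition. For a bag $B_t$, let $A_t$ be its adhesion set with its parent (empty at the root), and let $Z_t$ be $A_t$ together with its apex vertices. Order the vertices by their highest bag, with ancestors before descendants. Among vertices with the same highest bag, put the apex vertices first.

Let $G^+$ be the union of the torsos, with each $Z_t$ joined to all of $B_t$. Suppose $B_t$ is the highest bag of $v$. An earlier vertex that shares a lower bag with $v$ also shares an adhesion set of $B_t$ with it. So every earlier neighbor of $v$ in $G^+$ lies in $Z_t$, or is adjacent to $v$ in the torso with $Z_t$ deleted. There are at most $w$ such neighbors.

Let $b_v$ be the maximum of $I_P(X_v;X_S)$ over sets $S$ of earlier vertices for which $S+v$ is a clique of $G^+$. Let $S_v$ attain it.

For each $t$ and each value $z$ of $X_{Z_t}$, apply Theorem 4.1 and (2.1) to the conditional law of $X_{B_t\setminus Z_t}$ and the cliques $h$ of the torso with $Z_t$ deleted. Averaging over $z$ gives a distribution $Q_t$ on the bag that agrees with $P$ on $Z_t$ and on every $h\cup Z_t$. It satisfies
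$$\tau_{Q_t}(B_t)\le\tau(Z_t)+\sum_{v\in B_t\setminus Z_t}I_P(X_v;X_{Z_t})+K\sum_h\mathbf E_z\,\tau_{P(\cdot\mid z)}(h).$$
By the chain rule,
$$\tau(Z_t)-\tau(A_t)\le\sum_{v\in Z_t\setminus A_t}b_v,\qquad \mathbf E_z\,\tau_{P(\cdot\mid z)}(h)\le\sum_{v\in h}b_v .$$
The $Q_t$ agree with $P$ on all adhesion sets. So $Q=\prod_tQ_t(x_{B_t\setminus A_t}\mid x_{A_t})$ has bag marginals $Q_t$, and agrees with $P$ on every clique of $G$. Consequently
$$g(Clique(G))\le\tau_Q(V)=\sum_t\big(\tau_{Q_t}(B_t)-\tau(A_t)\big)\le(1+2^dK)\sum_vb_v .$$

Now let each vertex $v$ independently choose a uniformly random subset $T_v$ of its earlier neighbors in $G^+$. Call $v$ *consistent* if, for every $u\in T_v$, the set $T_u$ consists of exactly the members of $T_v$ that precede $u$. If $v$ is consistent, so is every member of $T_v$.

Make each consistent $v$ with $T_v\ne\emptyset$ a child of the last member of $T_v$, and make all other vertices roots. This defines a $w$-windmill-farm in which a consistent vertex $v$ has ancestor set $T_v$. Since $S_v+v$ is a clique, $v$ is consistent with $T_v=S_v$ with probability at least $2^{-w(w+1)}$. The expected gain is thus at least $2^{-w(w+1)}\sum_vb_v$. ∎

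For fixed $w$, the randomized polynomial-time algorithm of [KS01] finds a network of treewidth at most $w$ with, in expectation, at least a $1/(8^ww!(w+1)!)$ fraction of the best gain at that width. This gives the following.

COROLLARY 6.1. *For fixed $k$, $d$ and $q$, the algorithm of Karger and Srebro with width $2k+d$ obtains, in expectation, a constant fraction of the gain of the best $(k,d)$-decomposable Markov network, on every sample over $q$ values.*

## 7 Conclusions

Triangulation makes the likelihood gain a sum of local terms. For bounded degree and a bounded alphabet, we have shown that this remains true up to a constant factor without triangulation. Simple triangulated models therefore approximate the gain of networks on lattices and expanders, whatever the data.

Several questions remain. Our exponent in Theorem 5.1 is far from the lower bound, and we do not know the true one. For networks with higher-order interactions, we do not know whether some efficient algorithm achieves a ratio polynomial in $d$. Finally, our absorption step charges an error to a vertex once for each of its neighbors. It therefore does not cover all planar graphs, or more general sparse classes with many vertices of large degree.

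## References

[ABI86] N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 1986.

[AKN06] P. Abbeel, D. Koller, and A. Y. Ng. Learning factor graphs in polynomial time and sample complexity. *Journal of Machine Learning Research*, 7, 2006.

[BGS14] G. Bresler, D. Gamarnik, and D. Shah. Hardness of parameter estimation in graphical models. In *NIPS*, 2014.

[Bre15] G. Bresler. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A*, 43, 1986.

[CL68] C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.

[GHR92] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

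[GK22] N. Grüttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. *Journal of Artificial Intelligence Research*, 74, 2022.

[HSS06] E. Hazan, S. Safra, and O. Schwartz. On the complexity of approximating $k$-set packing. *Computational Complexity*, 15, 2006.

[HSS26] J. Harviainen, F. Sommer, and M. Sorge. Exact and approximate algorithms for polytree learning. arXiv:2605.03622, 2026.

[KM17] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

[KS01] D. Karger and N. Srebro. Learning Markov networks: Maximum bounded tree-width graphs. In *SODA*, 2001.

[LS05] P. Liang and N. Srebro. How much of a hypertree can be captured by windmills? Technical Report MIT-CSAIL-TR-2005-002, 2005.

[Mon15] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electronic Journal of Statistics*, 9, 2015.

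[MT10] M. Madiman and P. Tetali. Information inequalities for joint distributions, with interpretations and applications. *IEEE Transactions on Information Theory*, 56, 2010.

[Roc69] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969.

[Sre03] N. Srebro. Maximum likelihood bounded tree-width Markov networks. *Artificial Intelligence*, 143, 2003.

[WJ08] M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1, 2008.
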